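\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Necessary Optimality Conditions for Non-Lipschitz Nonlinear Programs without Subdifferential Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Ye proved that a local minimizer of a nonlinear program with a lower semi-continuous term in its objective is a Karush-Kuhn-Tucker (KKT) point under either $\partial^\infty$-quasi-normality or $\partial^\infty$-RCPLD. We prove this theorem at full strength directly from the definitions of the subdifferentials. Each nonsmooth function receives its own copy of the variable in a quadratic penalty problem, and the intermediate value theorem recovers the sign information that quasi-normality requires. No nonsmooth sum rule, chain rule, normal cone or error bound is used. As a complement, we show that each of the two conditions gives an exact penalization for an arbitrary lower semi-continuous term. We also correct the exact penalization theorem that Guo and Ye stated under $D^*$-quasi-normality.

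\medskip
\noindent\textbf{Keywords} Non-Lipschitz program $\cdot$ KKT condition $\cdot$ quasi-normality $\cdot$ RCPLD $\cdot$ exact penalization

\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C30 $\cdot$ 90C46
\end{abstract}

\section{Introduction}

This paper gives an elementary proof of a multiplier rule for the problem
\begin{equation}\label{P}
\min\ f(x)+\Phi(x)\quad \text{s.t.}\quad g(x)\le 0,\ \ h(x)=0 .
\end{equation}
Here $\Phi:\R^d\to(-\infty,\infty]$ is lower semi-continuous and finite at a given feasible point $x^*$, and the maps $f:\R^d\to\R$, $g:\R^d\to\R^n$, $h:\R^d\to\R^m$ are Lipschitz near $x^*$. Typical choices of $\Phi$ are sparsity penalties and indicator functions of closed sets.

Since $\Phi$ may have infinite slope, a condition on the constraints alone need not produce KKT multipliers. Guo and Ye \cite{GY} therefore inserted the horizon subdifferential $\partial^\infty\Phi(x^*)$ into quasi-normality \cite{BO,YZ} and into the relaxed constant positive linear dependence (RCPLD) condition \cite{AHSS}. Their main theorem \cite[Theorem 1]{GY} says that a local minimizer satisfying either of the resulting conditions is a KKT point.

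Their proof passes through the limiting normal cone to the feasible set. It imports one estimate of this cone for quasi-normality \cite[Proposition 4]{YZ} and another for RCPLD \cite[Theorem 3.2]{GZL}. From each estimate it derives a basic qualification \cite[Proposition 3]{GY}, and it then applies the sum rule for two non-Lipschitz functions. Two other routes are available. One can move the epigraph of $\Phi$ into the constraints and invoke the multiplier rules of Ye and Zhang \cite{YZ} and of Xu and Ye \cite[Theorem 3.1]{XY}. These rest on two separate penalty arguments, each using the calculus of limiting subdifferentials. For smooth constraints, one can also use the approximate stationarity theory of Kruger and Mehlitz \cite{KM}, which is built on Ekeland's principle and the fuzzy sum rule; see also \cite{DJKM}.

Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem 1]{GY}, with the same hypotheses and conclusion, without using any theorem of variational analysis. We minimize a penalty function and vary one variable at a time. Apart from compactness, the proof needs only the intermediate value theorem (for quasi-normality) and Carath\'eodory's reduction (for RCPLD). It consists of Lemmas \ref{lem:car}--\ref{lem:limit} and two short paragraphs.
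\item As a complement, we deduce exact penalization under either condition, with no structural assumption on $\Phi$. This yields a corrected form of \cite[Theorem 3]{GY}, which fails as stated (Example \ref{ex}).
\end{itemize}

The devices we use are classical. The quadratic penalty proof of the multiplier rule goes back at least to McShane \cite{McS}, and the signs of its multipliers were exploited by Hestenes \cite{Hes} and by Bertsekas and Ozdaglar \cite{BO}. Copying the variable is the usual way to prove fuzzy sum rules \cite[Chapter 3]{BZ}, and is close to Mordukhovich's metric approximations \cite{Mor80}. The treatment of RCPLD by Carath\'eodory's reduction is due to Andreani et al.\ \cite{AHSS}. What we add is an observation that lets these devices work together. Quasi-normality concerns constraints violated at one common point, whereas copying the variable evaluates each constraint at a different point. At a minimizer of the penalty function, however, a constraint violated at its own copy is also violated, with the same sign, at the common point.

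Section \ref{sec:pre} fixes the notation and Section \ref{sec:qc} recalls the two qualification conditions. Section \ref{sec:nec} proves the main theorem. Section \ref{sec:exact}, which that proof does not use, treats exact penalization.

\section{Preliminaries}\label{sec:pre}

Norms are Euclidean, and smooth means continuously differentiable. We write $\cF$ for the feasible set of \eqref{P}, $\cI^*:=\{i:g_i(x^*)=0\}$, and $t_+:=\max\{t,0\}$, taken componentwise for vectors. With $p:=n+m$, put
\[
c_0:=f,\qquad c=(c_1,\dots,c_p):=(g,h),\qquad r=(r_1,\dots,r_p):=(g_+,h).
\]
Thus $\cF=\{x:r(x)=0\}$, and $\cE:=\{n+1,\dots,p\}$ indexes the equality constraints. Multipliers $\alpha=(\lambda,\mu)$ will lie in the closed cone
\[
\Lambda:=\{\alpha\in\R^p:\ \alpha_i\ge0,\ \alpha_ig_i(x^*)=0\ \text{ for } i=1,\dots,n\}.
\]
By continuity of $g$, we have $r(x)\in\Lambda$ for all $x$ near $x^*$.

Let $\varphi$ be finite at $x$, and let $x^k\to_\varphi x$ stand for $(x^k,\varphi(x^k))\to(x,\varphi(x))$. The regular, limiting and horizon subdifferentials are
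\begin{align*}
\hat\partial\varphi(x)&:=\{v:\ \varphi(y)\ge\varphi(x)+v^T(y-x)+o(\|y-x\|)\},\\
\partial\varphi(x)&:=\{\lim v^k:\ v^k\in\hat\partial\varphi(x^k),\ x^k\to_\varphi x\},\\
\partial^\infty\varphi(x)&:=\{\lim t_kv^k:\ v^k\in\hat\partial\varphi(x^k),\ x^k\to_\varphi x,\ 0\le t_k\to0\}.
\end{align*}
Three facts are immediate from the first definition. If $\psi$ is smooth and $x$ is a local minimizer of $\varphi+\psi$, then $-\nabla\psi(x)\in\hat\partial\varphi(x)$. If $\varphi$ is $L$-Lipschitz near $x$, then the elements of $\hat\partial\varphi(x)$ have norm at most $L$. Finally, $\hat\partial(t\varphi)(x)=t\hat\partial\varphi(x)$ for $t>0$.

For $\lambda_i\ge0$, the term $\lambda_i\partial g_i(x^*)$ of \cite{GY} equals $\partial(\lambda_ig_i)(x^*)$, both being $\{0\}$ when $\lambda_i=0$. We can therefore write inequality and equality constraints in the same way.

We include the proof of Carath\'eodory's reduction, in the form of \cite[Lemma 1]{AHSS}.

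\begin{lemma}\label{lem:car}
Let $\cA,\cJ$ be disjoint finite sets and $v=\sum_{i\in\cA\cup\cJ}\beta_iv_i$, where $\beta_i\ge0$ for $i\in\cA$ and $\{v_j\}_{j\in\cJ}$ is linearly independent. Then $v$ has such a representation with $\cA$ replaced by a subset $\cI$ for which $\{v_i\}_{i\in\cI\cup\cJ}$ is linearly independent.
\end{lemma}

\begin{proof}
Take such a representation $\beta$ over $\cI\cup\cJ$ with $\cI\subseteq\cA$ minimal. A nontrivial relation $\sum_{i\in\cI\cup\cJ}\gamma_iv_i=0$ has, after a change of sign, $\gamma_i>0$ for some $i\in\cI$. Then $\beta-t\gamma$ with $t:=\min\{\beta_i/\gamma_i:i\in\cI,\ \gamma_i>0\}$ is a representation over a smaller set, a contradiction.
\end{proof}

\section{Qualification conditions}\label{sec:qc}

We call $\alpha$ an \emph{abnormal multiplier} if
\[
\alpha\in\Lambda\setminus\{0\}\qquad\text{and}\qquad 0\in\partial^\infty\Phi(x^*)+\sum_{i=1}^p\partial(\alpha_ic_i)(x^*).
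\]
In this notation, \cite[Definition 1]{GY} reads as follows.

\begin{definition}\label{def:qc}
(a) \emph{$\partial^\infty$-quasi-normality} holds at $x^*$ if no abnormal multiplier $\alpha$ admits a sequence $x^k\to x^*$ with $\alpha_ic_i(x^k)>0$ for all $k$ and all $i$ such that $\alpha_i\ne0$.

(b) Let $c$ be smooth near $x^*$, and let $\cJ\subseteq\cE$ index a basis of the span of $\{\nabla c_j(x^*)\}_{j\in\cE}$. Then \emph{$\partial^\infty$-RCPLD} holds at $x^*$ if, for all $x$ in some neighborhood of $x^*$,
\begin{itemize}
\item[(i)] the family $\{\nabla c_j(x)\}_{j\in\cE}$ has rank $|\cJ|$;
\item[(ii)] the family $\{\nabla c_i(x)\}_{i\in\cI\cup\cJ}$ is linearly dependent whenever $\cI\subseteq\cI^*$ and some abnormal multiplier vanishes outside $\cI\cup\cJ$.
\end{itemize}
\end{definition}

\section{Necessary optimality conditions}\label{sec:nec}

From now on $x^*$ is a local minimizer of \eqref{P}. Put $F:=f+\Phi$. Fix a closed ball $\cB$ centered at $x^*$ such that $x^*$ minimizes $F$ on $\cF\cap\cB$, the functions $c_0,\dots,c_p$ are $L$-Lipschitz on $\cB$, and $r(\cB)\subseteq\Lambda$.

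Part (a) of the next definition is \cite[Definition 3]{GY}. Part (b) is a form of approximate stationarity; compare \cite{KM}.

\begin{definition}\label{def:kkt}
(a) The point $x^*$ is a \emph{KKT point} if, for some $\alpha\in\Lambda$,
\[
0\in\partial f(x^*)+\partial\Phi(x^*)+\sum_{i=1}^p\partial(\alpha_ic_i)(x^*).
\]

(b) A sequence $\{\alpha^k\}\subseteq\Lambda$ is an \emph{approximate multiplier sequence} if, with $\alpha_0^k:=1$, there are points $x^k\to_\Phi x^*$ and $y_i^k\to x^*$ and vectors $w^k,u_i^k$ $(i=0,\dots,p)$ such that
\begin{equation}\label{approx}
w^k\in\hat\partial\Phi(x^k),\qquad u_i^k\in\hat\partial(\alpha_i^kc_i)(y_i^k),\qquad w^k+\sum_{i=0}^pu_i^k\to0 .
\end{equation}
\end{definition}

We first construct such a sequence.

\begin{lemma}\label{lem:pen}
There is an approximate multiplier sequence such that, for $i=1,\dots,p$,
\begin{equation}\label{sign}
\alpha_i^k\ne0\ \Longrightarrow\ \alpha_i^kc_i(x^k)>0 .
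\end{equation}
If $c$ is smooth near $x^*$, it can be chosen with $y_i^k=x^k$ and $u_i^k=\alpha_i^k\nabla c_i(x^k)$ for $i=1,\dots,p$.
\end{lemma}

\begin{proof}
Let $(x^k,y_0^k,\dots,y_p^k)$ minimize the lower semi-continuous function
\[
P_k:=\Phi(x)+f(y_0)+\|x-x^*\|^2+\frac k2\Big[\sum_{i=0}^p\|x-y_i\|^2+\sum_{i=1}^pr_i(y_i)^2\Big]
\]
over the compact set $\cB^{p+2}$. The minimum is at most $P_k(x^*,\dots,x^*)=F(x^*)$. As $\Phi$ and $f$ are bounded below on $\cB$, the bracket tends to $0$. Every cluster point of the minimizers thus has the form $(\bar x,\dots,\bar x)$ with $\bar x\in\cF\cap\cB$, and
\[
F(\bar x)+\|\bar x-x^*\|^2\le F(x^*)\le F(\bar x).
\]
Hence $x^k\to x^*$ and $y_i^k\to x^*$. The bound $\Phi(x^k)\le F(x^*)-f(y_0^k)$ and lower semi-continuity give $\Phi(x^k)\to\Phi(x^*)$.

Take $k$ so large that all these points are interior to $\cB$, and set
\[
\alpha_i^k:=kr_i(y_i^k)\ \ (i\ge1),\qquad u_i^k:=k(x^k-y_i^k)\ \ (i\ge0),\qquad w^k:=-2(x^k-x^*)-\sum_{i=0}^pu_i^k .
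\]
Then $\alpha^k\in\Lambda$ and $w^k+\sum_iu_i^k\to0$. Minimality in $x$ gives $w^k\in\hat\partial\Phi(x^k)$, and minimality in $y_0$ gives $u_0^k\in\hat\partial f(y_0^k)$. For $i\ge1$, note that $c_i$ is Lipschitz and that $t_+^2/2$ and $t^2/2$ have the Lipschitz derivatives $t_+$ and $t$. Minimality in $y_i$ therefore gives
\[
0\le\alpha_i^k\big(c_i(y)-c_i(y_i^k)\big)-(u_i^k)^T(y-y_i^k)+O(\|y-y_i^k\|^2)\quad\text{as } y\to y_i^k ,
\]
so $u_i^k\in\hat\partial(\alpha_i^kc_i)(y_i^k)$. This proves \eqref{approx}.

If $i\ge1$ and $\alpha_i^k\ne0$, then $\alpha_i^kc_i(y_i^k)>0$. If we had $\alpha_i^kc_i(x^k)\le0$, then $c_i$ would vanish at some point of the segment from $x^k$ to $y_i^k$. Moving $y_i$ to that point would lower $r_i(y_i)^2$ to $0$ without increasing $\|x^k-y_i\|$, contrary to minimality. This proves \eqref{sign}.

Smooth constraints need no copies. In that case minimize $P_k$ subject to $y_1=\dots=y_p=x$. The convergence argument and the variation of $y_0$ are unchanged, and \eqref{sign} is obvious. Since each $r_i^2$ is smooth, minimality in $x$ gives $w^k\in\hat\partial\Phi(x^k)$, where now $u_i^k:=\alpha_i^k\nabla c_i(x^k)$ for $i\ge1$.
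\end{proof}

Next we pass to the limit.

\begin{lemma}\label{lem:limit}
Let $\{\alpha^k\}$ be an approximate multiplier sequence. If it has a bounded subsequence, then $x^*$ is a KKT point. If $\|\alpha^k\|\to\infty$, then every cluster point of $\alpha^k/\|\alpha^k\|$ is an abnormal multiplier.
\end{lemma}

\begin{proof}
Put $t_k:=1$ in the first case and $t_k:=1/\|\alpha^k\|$ in the second. Take any subsequence along which $t_k\alpha^k$ converges, say to $\alpha\in\Lambda$, and let $\alpha_0:=\lim t_k$. Since $\|t_ku_i^k\|\le L|t_k\alpha_i^k|$, we may assume that $t_ku_i^k\to u_i$ for $i=0,\dots,p$. If $\alpha_i=0$, then $u_i=0$. Otherwise $u_i$ is the limit of $(\alpha_i/\alpha_i^k)u_i^k\in\hat\partial(\alpha_ic_i)(y_i^k)$. Either way, $u_i\in\partial(\alpha_ic_i)(x^*)$.

By \eqref{approx}, $t_kw^k\to-\sum_{i=0}^pu_i$. In the first case this limit lies in $\partial\Phi(x^*)$ by definition, and $u_0\in\partial f(x^*)$. In the second it lies in $\partial^\infty\Phi(x^*)$ by definition, while $u_0=0$ and $\|\alpha\|=1$.
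\end{proof}

The main theorem now follows.

\begin{theorem}[Guo and Ye {\cite[Theorem 1]{GY}}]\label{thm:kkt}
A local minimizer $x^*$ of \eqref{P} is a KKT point if $\partial^\infty$-quasi-normality holds at $x^*$, or if $g,h$ are smooth near $x^*$ and $\partial^\infty$-RCPLD holds at $x^*$.
\end{theorem}

\begin{proof}
Suppose that $x^*$ is not a KKT point, and take $\{\alpha^k\}$ from Lemma \ref{lem:pen}. By Lemma \ref{lem:limit}, a subsequence of $\alpha^k/\|\alpha^k\|$ converges to an abnormal multiplier $\alpha$. If $\alpha_i\ne0$, then along this subsequence $\alpha_i^k$ eventually has the sign of $\alpha_i$, so $\alpha_ic_i(x^k)>0$ by \eqref{sign}. Thus $\partial^\infty$-quasi-normality fails.

Now assume $\partial^\infty$-RCPLD, and use the smooth version of Lemma \ref{lem:pen}. For large $k$, the family $\{\nabla c_j(x^k)\}_{j\in\cJ}$ is independent by continuity, and by (i) its span contains $\nabla c_j(x^k)$ for all $j\in\cE$. Lemma \ref{lem:car} gives a set $\cI\subseteq\cI^*$ and a vector $\beta^k\in\Lambda$ vanishing outside $\cI\cup\cJ$ such that
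\[
\sum_{i=1}^p\beta_i^k\nabla c_i(x^k)=\sum_{i=1}^p\alpha_i^k\nabla c_i(x^k),\qquad \{\nabla c_i(x^k)\}_{i\in\cI\cup\cJ}\ \text{ is independent}.
\]
Along a subsequence, $\cI$ does not depend on $k$. The equality shows that $\{\beta^k\}$ is also an approximate multiplier sequence. Lemma \ref{lem:limit} then yields an abnormal multiplier vanishing outside $\cI\cup\cJ$, and the independence contradicts (ii).
\end{proof}

\section{Exact penalization}\label{sec:exact}

We now show that the same hypotheses make the penalty exact. For RCPLD we need the constant rank theorem in the following form. If a smooth map has a Jacobian of constant rank $q$ near $x^*$, then it sends a neighborhood of $x^*$ onto a $q$-dimensional $C^1$ submanifold, whose tangent space at the image of $x^*$ is the range of the Jacobian at $x^*$. The idea of deriving properties of quasi-normality type from constant rank conditions comes from \cite{AMS,RQN}, which treat smooth programs.

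\begin{theorem}\label{thm:pen}
Under either hypothesis of Theorem \ref{thm:kkt}, the local minimizer $x^*$ is, for all large $\rho$, an unconstrained local minimizer of
\[
f(x)+\Phi(x)+\rho\big(\|g(x)_+\|+\|h(x)\|\big).
\]
\end{theorem}

\begin{proof}
If not, there are points $z^k\to x^*$ in $\cB$ with $F(z^k)+k\|r(z^k)\|<F(x^*)$. Let $x^k$ minimize $F(x)+k\|r(x)\|+\|x-z^k\|^2$ over $\cB$. The minimum is less than $F(x^*)$, so $r(x^k)\ne0$. As in Lemma \ref{lem:pen}, every cluster point $\bar x$ of $\{x^k\}$ is feasible and satisfies $F(\bar x)+\|\bar x-x^*\|^2\le F(x^*)$, and it follows that $x^k\to_\Phi x^*$.

Write $\|r(x)\|=\theta(c(x))$ with $\theta(s):=\|((s_1)_+,\dots,(s_n)_+,s_{n+1},\dots,s_p)\|$. The function $\theta$ is smooth near $c(x^k)$. For large $k$, the pair $(x^k,c(x^k))$ is a local minimizer of
\[
\min_{x,s}\ f(x)+\|x-z^k\|^2+k\theta(s)+\Phi(x)\quad\text{s.t.}\quad c(x)-s=0 .
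\]
This problem has no abnormal multiplier, because the $s$-component of the defining inclusion reads $\alpha=0$. So Theorem \ref{thm:kkt} applies. Smooth summands only translate subdifferentials, and hence the $s$- and $x$-components of the KKT condition are
\[
\alpha^k=k\frac{r(x^k)}{\|r(x^k)\|},\qquad 2(z^k-x^k)\in\partial f(x^k)+\partial\Phi(x^k)+\sum_{i=1}^p\partial(\alpha_i^kc_i)(x^k).
\]
Approximate each limiting subgradient here by a regular one, with errors at most $1/k$ in the point, the function value and the subgradient. This shows that $\{\alpha^k\}$ is an approximate multiplier sequence for \eqref{P}. By Lemma \ref{lem:limit}, along a subsequence, $r(x^k)/\|r(x^k)\|$ converges to an abnormal multiplier $\alpha$. If $\alpha_i\ne0$, then $\alpha_ic_i(x^k)>0$ for large $k$, so $\partial^\infty$-quasi-normality fails.

Now assume $\partial^\infty$-RCPLD. For $i\in T:=\{i\le n:\alpha_i>0\}\cup\cE$ we have $c_i(x^*)=0$ and $\alpha_i=\lim c_i(x^k)/\|r(x^k)\|$. Put $b_i:=(\nabla c_i(x^*),\alpha_i)\in\R^{d+1}$. For $S\subseteq T$ and an integer $q\ge0$, we claim that
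\begin{equation}\label{rank}
\rank\{\nabla c_i(x)\}_{i\in S}\le q\ \text{ for all $x$ near $x^*$}\quad\Longrightarrow\quad\rank\{b_i\}_{i\in S}\le q .
\end{equation}
This is clear if the rank at $x^*$ is less than $q$. Otherwise the rank is constant near $x^*$, and $(\alpha_i)_{i\in S}$ is tangent at $0$ to the local image of $(c_i)_{i\in S}$. It therefore lies in the range of the Jacobian at $x^*$, and appending it as a column does not raise the rank.

By (i) and \eqref{rank}, $\{b_j\}_{j\in\cJ}$ is a basis of the span of $\{b_j\}_{j\in\cE}$. Lemma \ref{lem:car} then gives
\[
\sum_{i\in T}\alpha_ib_i=\sum_{i\in\cI\cup\cJ}\beta_ib_i ,
\]
where $\cI\subseteq T\setminus\cE$, $\beta_i\ge0$ on $\cI$, and $\{b_i\}_{i\in\cI\cup\cJ}$ is independent. The last coordinate of the left side is $\|\alpha\|^2=1$, so $\beta\ne0$. The other coordinates show that $\beta$, extended by zero, is an abnormal multiplier. By (ii) and \eqref{rank}, $\{b_i\}_{i\in\cI\cup\cJ}$ is dependent, a contradiction.
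\end{proof}

Finally, let $\Phi=\Psi+\delta_\Omega$, where $\Psi$ is continuous and $\delta_\Omega$ is the indicator function of a closed set $\Omega$. Write $\cN_\Omega:=\partial\delta_\Omega$ and $D^*\Psi(x^*)(0):=\{v:(v,0)\in\cN_{\operatorname{gph}\Psi}(x^*,\Psi(x^*))\}$. Replacing $\partial^\infty\Phi(x^*)$ by $D^*\Psi(x^*)(0)+\cN_\Omega(x^*)$ in the definition of an abnormal multiplier turns Definition \ref{def:qc}(a) into \emph{$D^*$-quasi-normality}. Theorem 3 of \cite{GY} asserts that this condition implies the conclusion of Theorem \ref{thm:pen}. The following example shows that a further hypothesis is needed.

\begin{example}\label{ex}
In $\R^2$ take $f=0$, $\Psi(x)=-|x_2|^{1/4}$, $\Omega=\{x:x_2=x_1^2\}$, and the single constraint $h(x)=x_1=0$. The origin is the only feasible point in $\Omega$, so it is a minimizer. Since $\Psi$ does not depend on $x_1$, we have $D^*\Psi(0)(0)\subseteq\{0\}\times\R=\cN_\Omega(0)$. Hence $0\in D^*\Psi(0)(0)+\cN_\Omega(0)+\mu(1,0)$ forces $\mu=0$, and $D^*$-quasi-normality holds. On $\Omega$, however, the penalized objective equals $-|x_1|^{1/2}+\rho|x_1|$, which is negative for $0<|x_1|<\rho^{-2}$.
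\end{example}

The assertion is restored by the usual compatibility condition between $\Psi$ and $\Omega$. This condition is automatic if $\Omega=\R^d$ or if $\Psi$ is Lipschitz near $x^*$.

\begin{corollary}
Let $\Phi=\Psi+\delta_\Omega$ be as above. If the local minimizer $x^*$ is $D^*$-quasi-normal and $\partial^\infty\Psi(x^*)\cap(-\cN_\Omega(x^*))=\{0\}$, then the conclusion of Theorem \ref{thm:pen} holds.
\end{corollary}

\begin{proof}
The intersection condition gives $\partial^\infty\Phi(x^*)\subseteq\partial^\infty\Psi(x^*)+\cN_\Omega(x^*)$ by \cite[Corollary 10.9]{RW}. Continuity of $\Psi$ gives $\partial^\infty\Psi(x^*)\subseteq D^*\Psi(x^*)(0)$ by \cite[Theorem 1.80]{Mor06}. Thus $\partial^\infty$-quasi-normality holds, and Theorem \ref{thm:pen} applies.
\end{proof}

\end{document}
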